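\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\bn}{\mathbf n}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}

\title{Optimal Adaptive Parallel Exploration\\ in Model-Free Stochastic Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a simulation budget should be shared among $N$ independent copies of a random walk or L\'evy process so that one of them reaches a distant level $x$. Garcia, Bermolen, Jonckheere and Shneer showed that an equal split of a budget linear in $x$ multiplies the success probability by $N$ below a critical number of copies, and by a vanishing factor above it. We solve the problem over all allocations, adaptive ones included. The rule that always advances the highest copy is exactly optimal for every step distribution, level, budget and number of copies. Under Cram\'er's condition we find sharp asymptotics for the optimal success probability, uniformly in $N$, for budgets below, inside and above the critical window. The collapse caused by too many copies disappears. For linear budgets above the threshold the optimal gain grows linearly in $x$, with an explicit constant, whereas the gain of every fixed split is bounded.
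\end{abstract}

\section{Introduction}

Many tasks in rare-event simulation and Reinforcement Learning cannot start until a simulated trajectory has visited a remote set of states. When the dynamics are unknown they cannot be tilted towards that set. What the user still controls is the computing time: how many simulations to start, and which one to continue.

\citet{GBJS} studied this question for a random walk or L\'evy process $Z$ with Laplace exponent $\psi$ and Cram\'er root $\lambda^*$. The target is $[x,\infty)$, and the total budget $B=B(x)$ belongs to the class $L(\lambda)$, which means that $x=\psi'(\lambda)B+o(\sqrt B)$. Each of $N$ independent copies, called particles, receives time $B/N$. Write $\tau_i(x)$ for their passage times. The main theorem of that paper (Theorem 1 for walks, Theorem 2 for L\'evy processes) states that, for fixed $N\ge2$,
\begin{equation}\label{source}
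\lim_{x\to\infty}\frac{\PP(\min_{i\le N}\tau_i(x)\le B/N)}{\PP(\tau_1(x)\le B)}=
\begin{cases}N,&N\psi'(\lambda)<\psi'(\lambda^*),\\ 0,&N\psi'(\lambda)>\psi'(\lambda^*).\end{cases}
\end{equation}
This identifies the best equal split. We identify the best of all ways of sharing the same budget among the same particles, and we compute the quantity that then replaces the right-hand side of \eqref{source}.

Sharing time among independent Markov processes is a bandit problem. Index rules are optimal for discounted rewards \citep{Git}, and \citet{KM} described them for L\'evy processes through descending ladder sets. \citet{DTW} proved that an index rule minimizes the \emph{expected} time until one of several chains hits a target. Following the leader is also a classical proposal in Bayesian scanning; see \citet{Scan} for a recent optimality result about mean times. These criteria do not control the probability of meeting a deadline, and Example~\ref{ex:counter} shows that the difference is real. The closest result we know on optimality for every deadline is that of \citet{JWW}, who treat a majority decision among three diffusions by differential equations. Our processes have arbitrary jumps, and our proof rests on a path reversal.

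Two boundary cases of our asymptotics have been studied before. With unlimited particles the optimal rule produces the process reflected at its infimum, whose maximum was analyzed by \citet{Igl}, \citet{Sie} and \citet{DM}. For Brownian motion and fixed $N$ it produces a partially reflected process, treated for fixed and infinite horizons by \citet{HJP}. Our formulas allow general jumps and arbitrary joint growth of $N$ and $B$.

\subsection*{Problem Statement and Contributions}

Particles may be paused and resumed in any non-anticipating way, but not cloned. As in \eqref{source}, the budget counts total simulated time, and the \emph{gain} of a strategy is its success probability divided by that of a single particle with the whole budget.

\begin{enumerate}
\item \textbf{An exactly optimal, model-free strategy.} Always advancing a highest particle maximizes the success probability (Theorems~\ref{thm:rw} and~\ref{thm:levy}). The result is non-asymptotic and needs no moment assumption. The rule uses neither the law of $Z$, nor $x$, nor $B$, while choosing the best $N$ in \eqref{source} requires knowing $\psi'(\lambda^*)$.

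\item \textbf{Sharp asymptotics, uniform in the number of particles.} Theorem~\ref{thm:long} covers all budgets from the critical window $x/\psi'(\lambda^*)+O(\sqrt x)$ upwards, including exponentially large ones. Theorem~\ref{thm:short} covers shorter budgets in the non-lattice case.

\item \textbf{The phase diagram of the optimal gain.} For $\lambda\le\lambda^*$ the gain tends to $N$ for \emph{every} fixed $N$. Maximized over $N$, it has order $x$, $\sqrt x$ or $1$ according as $\lambda<\lambda^*$, $\lambda=\lambda^*$ or $\lambda>\lambda^*$, with explicit constants (Corollary~\ref{cor}).
\end{enumerate}

\subsection*{Organization of the paper}

Section~\ref{sec:model} defines the strategies and Section~\ref{sec:results} states the results. Exact optimality is proved in Section~\ref{sec:opt}. Theorem~\ref{thm:long} is proved in Section~\ref{sec:long} and Theorem~\ref{thm:short} in Section~\ref{sec:short}.

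\section{Exploration strategies}\label{sec:model}

As in \citet{GBJS}, $Z$ is either a real random walk, with time set $I=\{0,1,\dots\}$, or a L\'evy process with a non-zero Gaussian component, with $I=[0,\infty)$. It starts at $0$. Put
\[
\tau(x)=\inf\{t\in I:Z(t)\ge x\},\qquad D(t)=-\inf_{s\le t}Z(s),\qquad T(a)=\inf\{t\in I:Z(t)<-a\}.
\]
We call $D$ the \emph{depth}. Note that $T(a)=0$ for $a<0$. We write $F(x,t)=\PP(\tau(x)\le t)$ and $F(x)=F(x,\infty)=\PP(\tau(x)<\infty)$. The particles $Z_1,\dots,Z_N$ are independent copies of $Z$, with corresponding $\tau_i,D_i,T_i$.

\subsection{Adaptive allocations}

In discrete time, an \emph{allocation} selects at each step one particle, which makes one step while the others wait. The selection may use any information, provided the new increment is independent of that information and of the past, and has the law of $Z(1)$.

In continuous time we follow \citet{Man}. An allocation is a family of continuous non-decreasing clocks $\ell_1,\dots,\ell_N\ge0$ with $\sum_i\ell_i(s)=s$ and
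\begin{equation}\label{adapt}
\{\ell_i(s)<t_i\text{ for all }i\}\in\cF(\mathbf t)\qquad(s\ge0,\ \mathbf t\in[0,\infty)^N).
\end{equation}
Here $\cF(\mathbf t)$ is the completed $\sigma$-field generated by the paths of $Z_i$ on $[0,t_i]$ and by an independent source of randomness.

In both cases $\ell_i(s)$ is the time given to particle $i$ up to the \emph{global time} $s$. For $x>0$ and $B\in I$ the optimal success probability is
\[
V_N(x,B)=\sup_{\ell}\PP\bigl(\tau_i(x)\le\ell_i(B)\text{ for some }i\bigr).
\]
The equal split in \eqref{source} is one admissible allocation.

\subsection{The leader rule}

In discrete time, the \emph{leader rule} advances the particle of smallest depth, with ties broken by smallest index. A particle is left only when it reaches a strict new minimum. So the waiting particles sit at their minima, and the running one is a highest particle. When particle $i$ is run at depth $a$, the other particles have consumed the time
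\[
R_i(a)=\sum_{j<i}T_j(a)+\sum_{j>i}T_j(a-).
\]
The global time at which the level $x$ is reached is therefore
\begin{equation}\label{Theta}
\Theta_N(x)=\min_{i\le N}\bigl\{\tau_i(x)+R_i\bigl(D_i(\tau_i(x))\bigr)\bigr\}.
\end{equation}

In continuous time we use the construction familiar from L\'evy bandits \citep{KM}. Because of the Gaussian component, $0$ is regular for both half-lines. Hence $T(0)=0$, $T$ is almost surely continuous at each fixed $a$, and the jumps of $T$ span the excursion intervals of $Z+D$. Moreover the zero set of $Z+D$ is Lebesgue-null, so no excursion starts with a jump \citep[Chapters IV and VI]{Ber}.

By independence, no two $T_j$ jump at the same $a$. Fill in each jump of $a\mapsto(T_1(a),\dots,T_N(a))$ by a segment, stopping with a half-line if a jump is infinite. Parametrize the resulting curve by the sum of its coordinates. This defines the clocks of the leader rule. The part of the curve in $\prod_j[0,t_j)$ is determined by the functions $T_j\wedge t_j$, so \eqref{adapt} holds. Formula \eqref{Theta} remains valid.

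In either case, the leader rule runs the excursions of the particles above their minima in lexicographic order of depth and index.

\section{Main results}\label{sec:results}

\subsection{Exact optimality}

\begin{theorem}\label{thm:rw}
Let $Z$ be any real random walk. For all $N$, $x$, $B$ and all initial positions, every allocation that always advances a highest particle maximizes the probability of reaching $[x,\infty)$ within $B$ steps. In particular $V_N(x,B)=\PP(\Theta_N(x)\le B)$.
\end{theorem}

\begin{theorem}\label{thm:levy}
Let $Z$ be any L\'evy process with a non-zero Gaussian component. Then $V_N(x,B)=\PP(\Theta_N(x)\le B)$ for all $N$, $x>0$ and $B$.
\end{theorem}

The theorems do not follow from the fact that a higher position is better.

\begin{example}\label{ex:counter}\textbf{A monotone chain.}
Consider a chain on $\{0,1,2,3,4\}$ with $0$ and $4$ absorbing and target $4$. From $1$ it moves to $3$ or $0$, and from $2$ to $4$ or $0$, with equal probabilities. From $3$ it moves to $4$. This chain is stochastically monotone. With particles at $1$ and $2$ and budget $2$, advancing the higher particle first succeeds with probability $1/2$. Advancing the lower one first succeeds with probability $3/4$.
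\end{example}

\subsection{Budgets in and above the critical window}

From now on we make the assumptions of \citet{GBJS}. Let $\psi(\lambda)=\log\EE e^{\lambda Z(1)}$ and let $\Lambda_+$ be the interior of $\{\lambda>0:\psi(\lambda)<\infty\}$. We assume that $Z(1)$ is not constant and that
\begin{equation}\label{cramer}
\psi(\lambda^*)=0\quad\text{for some }\lambda^*\in\Lambda_+.
\end{equation}
We abbreviate $\gamma=\lambda^*$, $v=\psi'(\gamma)>0$ and $\omega=(\psi''(\gamma)/v^3)^{1/2}$. If $Z$ lives on $h\mathbb Z$, with $h$ maximal, put $\GG=h\mathbb Z$; otherwise put $\GG=\RR$. Without loss of generality, levels $x$ are taken in $\GG$.

Let $m(a)=\EE T(a)$. Since $\psi(\gamma/2)<0$ and $\PP(T(a)>t)\le e^{\gamma a/2+t\psi(\gamma/2)}$ for $t\in I$, we have $m(a)=O(1+a)$. With $m^{-1}(u)=\inf\{a\ge0:m(a)>u\}$, define
\[
\frac1\kappa=\int_{[0,\infty)}e^{-\gamma a}\,m(da),\qquad
\phi(u)=\kappa\int_0^u e^{-\gamma m^{-1}(w)}\,dw .
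\]
The function $\phi$ is increasing and concave, with $\phi(0)=0$, $\phi'(0)=\kappa$ and $\phi(\infty)=1$. Let $\xi$ be a standard normal variable.

\begin{theorem}\label{thm:long}
Assume \eqref{cramer} and fix $K>0$. As $x\to\infty$, uniformly over all $N\ge1$ and all $B\ge x/v-K\sqrt x$,
\[
V_N(x,B)\sim1-e^{-F(x)\,\cG},\qquad\text{where}\quad
\cG=N\,\EE\,\phi\Bigl(\frac{(B-x/v+\omega\sqrt x\,\xi)^+}{N}\Bigr).
\]
\end{theorem}

The formula has a simple reading. A successful climb takes time about $x/v$. An equal split must reserve this time for every particle, while the leader rule spends it only once. The rest of the budget is used to screen the particles, and a mean screening time $u$ per particle detects a fraction $\phi(u)$ of those that would eventually succeed.

\subsection{Budgets below the critical window}

For $q>0$ let $\mathbf e_q$ be an independent $I$-valued time with $\PP(\mathbf e_q\ge t)=e^{-qt}$ for $t\in I$. Let $D^q_1,D^q_2,\dots$ be independent copies of $D^q=D(\mathbf e_q)$. For $\lambda\in\Lambda_+$ with $\lambda>\gamma$ put
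\[
g_N(\lambda)=\frac{\EE\exp(-\lambda\min_{i\le N}D_i^q)}{\EE\exp(-\lambda D^q)},\qquad q=\psi(\lambda).
\]
This sequence increases strictly from $g_1(\lambda)=1$ to $g_\infty(\lambda)=1/\EE e^{-\lambda D^q}$.

\begin{theorem}\label{thm:short}
Assume \eqref{cramer} and that $Z(1)$ is non-lattice, that is, not concentrated on a set $b+h\mathbb Z$. Let $x\to\infty$ and $(x/v-B)/\sqrt x\to\infty$. Suppose that $x/B=\psi'(\theta)$, where $\theta=\theta(x)$ stays in a compact subset of $\Lambda_+$. Then, uniformly over all $N\ge1$,
\[
V_N(x,B)\sim g_N(\theta)\,F(x,B).
\]
\end{theorem}

The non-lattice condition is automatic for our L\'evy processes.

\subsection{The optimal gain for linear budgets}

The next statement is the optimal counterpart of \eqref{source}.

\begin{corollary}\label{cor}
Assume \eqref{cramer}. Let $B\in L(\lambda)$, where $\lambda\in\Lambda_+$ and $\psi'(\lambda)>0$. If $\lambda>\lambda^*$, assume that $Z(1)$ is non-lattice. Put $\cR_N=V_N(x,B)/F(x,B)$ and $b=1/\psi'(\lambda)-1/v$. For each fixed $N$,
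\[
\lim_{x\to\infty}\cR_N=\begin{cases}N,&\lambda\le\lambda^*,\\ g_N(\lambda),&\lambda>\lambda^*.\end{cases}
\]
If $\lambda<\lambda^*$, then $\cR_N\sim N\phi(bx/N)$ uniformly in $N$. Finally,
\[
\sup_N\cR_N\sim\begin{cases}\kappa\,b\,x,&\lambda<\lambda^*,\\ \kappa\,\omega\sqrt{2x/\pi},&\lambda=\lambda^*,\\ g_\infty(\lambda),&\lambda>\lambda^*.\end{cases}
\]
\end{corollary}

\begin{proof}
For $\lambda>\lambda^*$ apply Theorem~\ref{thm:short}. Otherwise $\cG=O(x)$, so Theorem~\ref{thm:long} gives $V_N(x,B)\sim F(x)\cG$. By \eqref{clt} below, $F(x,B)/F(x)$ tends to $1$ if $\lambda<\lambda^*$ and to $1/2$ if $\lambda=\lambda^*$. It remains to use that $\phi(\infty)=1$ and two consequences of concavity: $N\phi(t/N)\uparrow\kappa t$ as $N\to\infty$, and
\begin{equation}\label{concave}
|\phi(u')/\phi(u)-1|\le|u'/u-1|.\qedhere
\end{equation}
\end{proof}

\begin{example}\textbf{Linear Brownian motion.}
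For drift $-\mu$ and unit variance, $\gamma=2\mu$, $v=\mu$ and $m(a)=a/\mu$. The variable $D^{\psi(\lambda)}$ is exponential with rate $\lambda-2\mu$. Hence
\[
\phi(u)=1-e^{-2\mu^2u},\qquad g_N(\lambda)=\frac{2N(\lambda-\mu)}{N(\lambda-2\mu)+\lambda}.
\]
\end{example}

\begin{example}\textbf{Birth-and-death chains.}
Let the steps be $+1$ with probability $p<1/2$ and $-1$ otherwise. Then $e^{-\gamma}=p/(1-p)$, $v=1-2p$ and $m(a)=(\lfloor a\rfloor+1)/v$, so $\kappa=(1-2p)^2/(1-p)$. \citet{GBJS} take $p=0.45$ and $B=300x$, and their best equal split has limiting gain $29$. The leader rule has gain asymptotic to $N$ whenever $N=o(x)$, and to $58x/11$ whenever $N\ge29x$.
\end{example}

\begin{remark}\textbf{Adaptivity is necessary.}
Let $B\sim cx/v$ with $c>1$, and fix any shares $b_1+\dots+b_N\le B$ in advance, with $N$ arbitrary. By \eqref{kolm} below, the shares smaller than $(1-\varepsilon)x/v$ contribute $O(F(x)/(\varepsilon^2x))$ in total. There are at most $c/(1-\varepsilon)+o(1)$ other shares, and each contributes at most $F(x)$. So the gain of every fixed split is at most $c+o(1)$.
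\end{remark}

\begin{remark}\textbf{Relation to restart.}
For a random walk with $N\ge B$, the leader rule starts a fresh particle whenever the current one falls below $0$. So $V_N(x,B)=\PP(\max_{t\le B}(Z+D)(t)\ge x)$, and no way of pausing and resuming beats this restart rule. For $\lambda<\lambda^*$, reflection thus gains a factor of order $x$, in agreement with \citet{Igl}. The bound by a factor $2$ asserted in \citet[Remark~1]{GBJS} omits the sum over the last reflection time. Formula \eqref{source} does not depend on that remark.
\end{remark}

\section{Proof of Theorems \ref{thm:rw} and \ref{thm:levy}}\label{sec:opt}

We exchange two blocks of steps, as in the interchange proofs of the index theorem \citep{Git,VWB}. Those proofs compare the values of two generating functions. A deadline requires a comparison of coefficients, which the next lemma supplies.

\subsection{Preliminaries}

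Let $Z$ be a random walk with increments $X_1,X_2,\dots$, and fix $x>0$. For $b\le0$ put
\[
W^b_0=b,\qquad W_k^b=(W^b_{k-1}+X_k)^+,\qquad\rho_b=\inf\{k:W^b_k\ge x\}.
\]
Since $W^b\le W^0$, we have $\rho_0\le\rho_b$. Let $p_k$ be the probability that $Z(l)\in[0,x)$ for all $l<k$ and $Z(k)<0$.

\begin{lemma}\label{lem:rev}
The numbers $d_n=\PP(\rho_0\le n<\rho_b)$ satisfy $d_n\ge\sum_{k=1}^np_kd_{n-k}$.
\end{lemma}

\begin{proof}
Fix $n$ and read the increments backwards: $S_l=X_n+\dots+X_{n-l+1}$, with $S_0=0$. Let $E_k$ be the event that $S_l\in[0,x)$ for all $l<k$ and $S_k<0$. The events $E_1,\dots,E_n$ are disjoint. Also $\PP(E_k)=p_k$, and $E_k$ is independent of $X_1,\dots,X_{n-k}$. So it suffices to show that
\[
E_k\cap\{\rho_0\le n-k<\rho_b\}\subset\{\rho_0\le n<\rho_b\}.
\]
For $0\le l<k$, iterating the recursion gives
\[
W^b_{n-l}=\max\Bigl\{W^b_{n-k}+S_k-S_l,\ \max_{l\le j<k}(S_j-S_l)\Bigr\}.
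\]
On the event considered, $W^b_{n-k}<x$ and $S_k-S_l<0$, while $S_j-S_l<x$ for $l\le j<k$. Hence $W^b$ stays below $x$ up to time $n$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:rw}]
Let $L_n(\mathbf y)$ be the probability of success within $n$ steps from the positions $\mathbf y\in\RR^N$ when a highest particle is always advanced. It equals $1$ if $\max_iy_i\ge x$. By symmetry it does not depend on how ties are broken. We prove by induction on $n\ge1$ that
\begin{equation}\label{bellman}
\EE L_{n-1}(\mathbf y+X_1e_j)\le L_n(\mathbf y)\qquad\text{for all }\mathbf y\text{ and }j,
\end{equation}
where $e_j$ is the $j$th unit vector. By successive conditioning, \eqref{bellman} for $1,\dots,n$ shows that no allocation beats $L_n$. This proves the theorem.

Assume \eqref{bellman} for all smaller $n$. Then any allocation whose \emph{first} step advances a highest particle succeeds within $n$ steps with probability at most $L_n(\mathbf y)$. After a translation and a relabelling we may assume that $y_1=0=\max_iy_i<x$ and $y_j=b<0$, the other cases being trivial.

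A \emph{block} of a particle consists of one step, followed by further steps for as long as the particle lies in $[0,x)$. The block succeeds if it ends in $[x,\infty)$ and fails if it ends below $0$. Consider two allocations:
\begin{itemize}
\item[(A)] run a block of particle $j$, then a block of particle $1$, then always a highest particle;
\item[(B)] do the same with the two blocks in the opposite order.
\end{itemize}
After its first step, (A) only advances highest particles. Its success probability is therefore the left-hand side of \eqref{bellman}. Allocation (B) starts with a highest particle, so its success probability is at most $L_n(\mathbf y)$. It remains to show that (B) is at least as good as (A).

For a block started at $y\le0$, let $\mathsf s_y(z)$ and $\mathsf f_y(z)$ be the generating functions of its length on the events of success and of failure. Thus $\mathsf f_0(z)=\sum_kp_kz^k$. If both blocks fail, (A) and (B) are in the same configuration at the same time, and these contributions cancel. So the advantage of (B) over (A) is the coefficient of $z^n$ in
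\begin{equation}\label{diff}
\frac{\mathsf s_0+\mathsf f_0\mathsf s_b-\mathsf s_b-\mathsf f_b\mathsf s_0}{1-z}.
\end{equation}
Let $\mathsf h_y(z)=\EE[z^{\rho_y};\rho_y<\infty]$. The process $W^y$ follows a block started at $y$, and it is at $0$ when that block fails. Hence $\mathsf h_y=\mathsf s_y+\mathsf f_y\mathsf h_0$. Using this for $y=0$ and $y=b$, we see that \eqref{diff} equals
\[
(1-\mathsf f_0)\,\frac{\mathsf h_0-\mathsf h_b}{1-z}=(1-\mathsf f_0)\sum_{k\ge0}d_kz^k .
\]
Its coefficients are non-negative by Lemma~\ref{lem:rev}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levy}]
Let $\ell$ be any allocation and let $E$ be the event that it succeeds by time $B$. We must show that $\PP(E)\le\PP(\Theta_N(x)\le B)$. Let $\delta\to0$ along a sequence.

\emph{Step 1: a discrete allocation that stays ahead of $\ell$.}
For $\mathbf k\in\{1,2,\dots\}^N$, let $s(\mathbf k)$ be the first time at which $\ell_i=k_i\delta$ for some $i$, and let $J(\mathbf k)$ be the least such $i$. Both are determined by the part of the continuous curve $\ell$ that lies in $\prod_i[0,k_i\delta)$. By \eqref{adapt} they are $\cF(\delta\mathbf k)$-measurable.

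Consider the random walks $(Z_i(k\delta))_k$. Advance each of them once. From then on, when the step counts are $\mathbf k$, advance walk $J(\mathbf k)$. This is a discrete allocation, since the next increment is independent of $\cF(\delta\mathbf k)$. By induction, the step counts it visits satisfy
\[
(k_i-1)\delta\le\ell_i(s(\mathbf k))\le k_i\delta\qquad\text{for all }i.
\]
After $n_\delta=\lceil B/\delta\rceil+N$ steps we therefore have $s(\mathbf k)\ge B$, and so $k_i\delta\ge\ell_i(B)$ for all $i$.

Fix $0<x'<x$. On $E$, right-continuity of the paths shows that this discrete allocation reaches $x'$ within $n_\delta$ steps once $\delta$ is small. Let $\Theta^\delta(x')$ be the time \eqref{Theta} for the discrete walks, multiplied by $\delta$. Fatou's lemma and Theorem~\ref{thm:rw} give
\begin{equation}\label{fatou}
\PP(E)\le\liminf_{\delta\to0}\PP\bigl(\Theta^\delta(x')\le n_\delta\delta\bigr).
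\end{equation}

\emph{Step 2: the limit.} Define
\[
\Theta^-(x')=\min_i\Bigl\{\tau_i(x')+\sum_{j\ne i}T_j\bigl(D_i(\tau_i(x'))-\bigr)\Bigr\}.
\]
Passage times observed on a grid are at least the true ones. If $\tau_i(x')<\infty$, the depth observed on the grid before that time tends to $D_i(\tau_i(x'))$. Since $a\mapsto T_j(a-)$ is non-decreasing and left-continuous, $\liminf_\delta\Theta^\delta(x')\ge\Theta^-(x')$. Together with \eqref{fatou}, this yields $\PP(E)\le\PP(\Theta^-(x')\le B)$.

Now let $x'\uparrow x$. By quasi-left-continuity, $\tau_i(x')\uparrow\tau_i(x)$ almost surely. The depth $D_i$ does not jump at $\tau_i(x)$, so $\Theta^-(x')\uparrow\Theta^-(x)$. Finally, for $j\ne i$, $T_j$ is almost surely continuous at the independent point $D_i(\tau_i(x))$. Hence $\Theta^-(x)=\Theta_N(x)$ almost surely.
\end{proof}

\section{Proof of Theorem \ref{thm:long}}\label{sec:long}

The positive constants $c,C$ below may change from line to line. They never depend on $x$, $N$ or $B$.

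\subsection{Preliminaries}

\paragraph{One particle.}
Let $\PP^\lambda$ be the measure with density process $e^{\lambda Z(t)-t\psi(\lambda)}$. The change of measure with $\lambda=\gamma$ and Kolmogorov's inequality give
\begin{equation}\label{kolm}
F(x)\le e^{-\gamma x},\qquad F(x,t)\le e^{-\gamma x}\frac{\psi''(\gamma)\,t}{(x-vt)^2}\quad(0\le t<x/v).
\end{equation}
Put $\Phi_x(t)=\PP(x/v+\omega\sqrt x\,\xi\le t)$. As $x\to\infty$ in $\GG$,
\begin{equation}\label{clt}
e^{\gamma x}F(x)\to C_*>0,\qquad\sup_t\bigl|F(x,t)/F(x)-\Phi_x(t)\bigr|\to0 .
\end{equation}
The first statement is Cram\'er's estimate \citep[see][]{Asm,BD}. The second is Segerdahl's normal approximation, whose derivation we recall. Under $\PP^\gamma$, the overshoots are tight and $(\tau(x)-x/v)/(\omega\sqrt x)$ is asymptotically standard normal. With $x'=x-x^{1/4}$, Cram\'er's estimate gives, uniformly in $t$,
\begin{align*}
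\PP(\tau(x')\le t,\ \tau(x)<\infty)&=\EE^\gamma\bigl[e^{-\gamma Z(\tau(x'))}F\bigl(x-Z(\tau(x'))\bigr);\tau(x')\le t\bigr]\\
&=F(x)\bigl(\Phi_x(t)+o(1)\bigr).
\end{align*}
Moreover $\PP(\tau(x')+x^{1/3}<\tau(x)<\infty)\le e^{-\gamma x}\PP^\gamma(\tau(x^{1/4})>x^{1/3})=o(F(x))$.

\paragraph{Excursions.}
In continuous time we consider the excursions of $Z+D$ from $0$. In discrete time we cut $Z+D$ at the strict descending ladder epochs of $Z$. An excursion $e$ has a starting time $s$, a depth $a\in\GG$ and a length $\zeta$. The compensation formula \citep[Chapter IV]{Ber}, or the renewal property in discrete time, states that for $h\ge0$
\begin{equation}\label{comp}
\EE\sum_{\text{excursions}}h(s,a,e)=\int\bn\bigl(h(s,a,\cdot)\bigr)\,U(ds,da).
\end{equation}
Here $\bn$ is the excursion measure and $U$ is the renewal measure of the descending ladder process. Since $m$ is finite, we may normalize them so that $\bn(\zeta)=1$. Then $U(I\times[0,a])=m(a)$, and $\chi(q):=\bn(1-e^{-q\zeta})$ satisfies $\chi(q)/q\uparrow1$ as $q\downarrow0$. Considering the excursion that contains $\mathbf e_q$, we get
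\begin{equation}\label{Dq}
\PP(D^q\in da)=\chi(q)\int_{s\in I}e^{-qs}\,U(ds,da),\qquad\PP(D^q>a)=\EE e^{-qT(a)}.
\end{equation}

An excursion of depth at most $a$ can start after time $\eta$ only if $T(a)>\eta$. The strong Markov property at the first ladder time after $\eta$ therefore gives
\begin{equation}\label{Utail}
U\bigl((\eta,\infty)\times[0,a]\bigr)\le\PP(T(a)>\eta)\,m(a).
\end{equation}
By \eqref{Dq} and \eqref{Utail}, $\chi(q)m(a)\EE e^{-qT(a)}\le1-\EE e^{-qT(a)}\le q\,m(a)$. Hence, uniformly for bounded $a$,
\begin{equation}\label{smallq}
-\log\EE e^{-qT(a)}=(1+o(1))\,q\,m(a)\qquad(q\to0).
\end{equation}
The same holds with $a-$ in place of $a$. Finally, for $\lambda\ge\gamma$ in $\Lambda_+$, define
\[
f(x,t)=\bn(e\text{ reaches }[x,\infty)\text{ by time }t),\qquad
\frac1{\kappa_\lambda}=\int e^{-\lambda a-\psi(\lambda)s}\,U(ds,da).
\]
Note that $\kappa_\gamma=\kappa$.

\subsection{Auxiliary lemmas and proof of the theorem}

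We need four lemmas. The first one compares a single excursion with the whole path.

\begin{lemma}\label{lem:f}
\begin{enumerate}
\item[(i)] For $x>0$, $a\ge0$ and $t\le\infty$, the probability $P=\PP(\tau(x)\le t,\ \tau(x)<T(a))$ satisfies
\[
P\le\int_{b\le a}f(x+b,t-s)\,U(ds,db)\le\frac{P}{1-F(x)}.
\]
\item[(ii)] For $x\ge2$ and all $t$, $f(x,t)\le C\,F(x-1,t+1)$.
\item[(iii)] Let $\lambda\in\Lambda_+$ with $\lambda\ge\gamma$. Consider a sequence $(x,t)$ with $x\to\infty$ along which
\[
F(x+y,t-s)/F(x,t)\to e^{-\lambda y-\psi(\lambda)s}\qquad\text{for all fixed }y\in\GG,\ s\in I\cup(-I).
\]
Then $f(x,t)\sim\kappa_\lambda F(x,t)$.
\end{enumerate}
\end{lemma}

The second one describes when, and at which depths, the leader rule runs its excursions.

\begin{lemma}\label{lem:U}
Start the particles at $-d_1,\dots,-d_N\le0$, measure depths from $0$, and run the leader rule forever. Then \eqref{comp} holds for the excursions of all particles, with $s$ the global starting time and with $U$ replaced by a measure $U_N$ such that
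\begin{equation}\label{UN}
\chi(q)\int_{s\in I}e^{-qs}\,U_N(ds,da)=\PP\bigl(\min_{i\le N}(d_i+D_i^q)\in da\bigr)\qquad(q>0).
\end{equation}
Moreover, uniformly in the initial positions,
\begin{equation}\label{UNbound}
\int_{s\le t}e^{-\gamma a/2}\,U_N(ds,da)\le C\,(N\wedge t)\qquad(t\ge1).
\end{equation}
\end{lemma}

Unless stated otherwise, $U_N$ refers to $d_1=\dots=d_N=0$.

\begin{lemma}\label{lem:M}
Let $\cM=\int f(x+a,B-s)\,U_N(ds,da)$. For $x\ge2$ and $B\ge1$,
\[
V_N(x,B)\le\cM\le\bigl(1+C(N\wedge B)e^{-\gamma x}\bigr)V_N(x,B).
\]
\end{lemma}

\begin{lemma}\label{lem:G}
Let $G_N(t)=\kappa\int_{s\le t}e^{-\gamma a}\,U_N(ds,da)$. Then $G_N(t)\sim N\phi(t/N)$ as $t\to\infty$, uniformly in $N$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Put $\Delta=B-x/v$ and $\beta=\Delta^++\sqrt x$. Since $\phi(u)\asymp1\wedge u$ and $\Delta\ge-K\sqrt x$, we have $\cG\asymp N\wedge\beta$, with constants depending on $K$.

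\emph{Step 1: one excursion.}
By \eqref{clt}, Lemma~\ref{lem:f}(iii) applies with $\lambda=\gamma$ to $t=\infty$, and to $t=\lfloor x/v+z\sqrt x\rfloor$ for each fixed $z$. By monotonicity in $t$,
\begin{equation}\label{fclt}
f(x,t)=\kappa F(x)\bigl(\Phi_x(t)+o(1)\bigr)\quad\text{uniformly in }t\le\infty .
\end{equation}
For $a\ge0$ in $\GG$, set $E_x(a,t)=|f(x+a,t)/F(x)-\kappa e^{-\gamma a}\Phi_x(t)|$. By \eqref{clt} and \eqref{fclt}, this is at most $Ce^{-\gamma a}$, and it tends to $0$ uniformly in $t$ and in bounded $a$. This proves the first of the following bounds, for some $\varepsilon_x\to0$. The second follows from Lemma~\ref{lem:f}(ii) and \eqref{kolm}:
\begin{equation}\label{Ebound}
E_x(a,t)\le\varepsilon_xe^{-\gamma a/2},\qquad E_x(a,x/v-u)\le Ce^{-\gamma a}\,\frac{x}{u^2}\quad(u\ge\sqrt x).
\end{equation}

\emph{Step 2: the first moment.}
Fix $H\ge2$. If $s>H\beta$, then $B-s=x/v-u$ with $u\ge s/2\ge\sqrt x$. Use the first bound in \eqref{Ebound} for $s\le H\beta$, and the second on each range $2^kH\beta<s\le2^{k+1}H\beta$. Since $x\le\beta^2$, \eqref{UNbound} gives
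\[
\int E_x(a,B-s)\,U_N(ds,da)\le C\Bigl(H\varepsilon_x+\frac1H\Bigr)(N\wedge\beta).
\]
As $H$ is arbitrary, this integral is $o(\cG)$. By the symmetry of $\xi$, it follows that
\[
\cM/F(x)=\EE\,G_N(\Delta+\omega\sqrt x\,\xi)+o(\cG).
\]
For fixed $t_0\ge1$, the argument of $G_N$ lies in $[0,t_0]$ with probability $O(x^{-1/2})$. On that interval both $G_N(t)$ and $N\phi(t/N)$ are at most $Ct_0$. Lemma~\ref{lem:G} now yields $\cM\sim F(x)\cG$, uniformly in $N$ and $B$.

It suffices to prove the theorem along a subsequence of an arbitrary sequence $(x,N,B)$. If $(N\wedge B)e^{-\gamma x}\to0$, then $F(x)\cG\to0$, and Lemma~\ref{lem:M} completes the proof.

\emph{Step 3: exponentially large $N$ and $B$.}
We may now assume $N\wedge B\ge ce^{\gamma x}$. Then $\cG\sim N\phi(B/N)$ by \eqref{concave}, and $F(x)\cG$ is bounded away from $0$. So it is enough to prove
\begin{equation}\label{poisson}
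\PP(\Theta_N(x)>B)=e^{-F(x)N\phi(B/N)}+o(1).
\end{equation}
Lemma~\ref{lem:f}(i) with $t=\infty$, together with \eqref{clt} and \eqref{fclt}, gives uniformly in $a$
\begin{equation}\label{screen}
\PP(\tau(x)<T(a))=(1+o(1))\,F(x)\,\kappa\int_{[0,a]}e^{-\gamma b}m(db)=(1+o(1))\,F(x)\,\phi(m(a)).
\end{equation}
The same holds with $a-$ in place of $a$.

Suppose first that $B/N$ is bounded. Fix $\rho>0$ and let $a=m^{-1}(\rho B/N)$, which is bounded. Choose $k\in\{0,\dots,N\}$ with
\[
k\,m(a)+(N-k)\,m(a-)=\rho B+O(1).
\]
Put $T_j'=T_j(a)$ for $j\le k$ and $T'_j=T_j(a-)$ for $j>k$, and let $S=\sum_jT'_j$. By \eqref{smallq}, $\EE e^{-rS/B}\to e^{-r\rho}$ for each $r>0$. Hence $S/B\to\rho$ in probability.

At global time $S$ the clocks of the leader rule read $T'_1,\dots,T'_N$. The function $\phi$ is affine on $[m(a-),m(a)]$. Independence and \eqref{screen} therefore give
\[
\PP(\Theta_N(x)>S)=\prod_j\bigl(1-\PP(\tau_j(x)<T_j')\bigr)=e^{-(1+o(1))F(x)N\phi(\rho B/N)}.
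\]
Take $\rho=1\pm\varepsilon$, use \eqref{concave}, and let $\varepsilon\to0$. This proves \eqref{poisson}.

If instead $B/N\to\infty$, then for each fixed $u$ and all large $x$,
\[
(1-F(x))^N\le\PP(\Theta_N(x)>B)\le\PP(\Theta_N(x)>uN).
\]
Apply the previous case to the right-hand side and let $u\to\infty$. Since $\phi(\infty)=1$, we obtain \eqref{poisson} again.
\end{proof}

\subsection{Proofs of auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:f}]
(i) Let $\cN$ count the excursions of depth at most $a$ during which $Z$ reaches $x$ by time $t$. Then $\PP(\cN\ge1)=P$, and by \eqref{comp} the integral equals $\EE\cN$. At the end of an excursion we have $Z\le0$. The strong Markov property thus gives $\PP(\cN\ge k+1)\le F(x)\PP(\cN\ge k)$, and (i) follows.

(ii) Apply (i) at $(x-1,t+1)$ with $a=1$. On the set $\{s\le1,\ b\le1\}$, which has positive $U$-measure, the integrand is at least $f(x,t)$.

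(iii) Write $q=\psi(\lambda)$. By the strong Markov property,
\[
P=F(x,t)-\EE\bigl[F\bigl(x-Z(T(a)),t-T(a)\bigr);T(a)<\tau(x)\bigr].
\]
The term inside the expectation is at most $F(x,t)$. Bounded convergence and (i) give, for fixed $a$,
\begin{equation}\label{ra}
\frac1{F(x,t)}\int_{b\le a}f(x+b,t-s)\,U(ds,db)\to r(a):=1-\EE e^{\lambda Z(T(a))-qT(a)} .
\end{equation}
The hypothesis is preserved by fixed shifts of $(x,t)$, and hence so is \eqref{ra}.

We claim that $f(x,t)/F(x,t)$ has a finite limit $k$ that does not depend on the sequence. In discrete time take $a=0$. The integral is then $m(0)f(x,t)$, so $k=r(0)/m(0)$. In continuous time apply \eqref{ra} at $(x,t)$ and at $(x-a,t+\eta)$. Monotonicity of $f$ and \eqref{Utail} give
\[
\frac{r(a)}{m(a)}\le\liminf\frac{f(x,t)}{F(x,t)}\le\limsup\frac{f(x,t)}{F(x,t)}\le\frac{e^{\lambda a+q\eta}}{\PP(T(a)\le\eta)}\,\frac{r(a)}{m(a)} .
\]
Let $a\to0$ and then $\eta\to0$. This proves the claim, with $k=\lim_{a\to0}r(a)/m(a)$.

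Applying the claim to shifted sequences, we find $f(x+b,t-s)/F(x,t)\to ke^{-\lambda b-qs}$. Bounded convergence in \eqref{ra} gives $k\int_{b\le a}e^{-\lambda b-qs}U(ds,db)=r(a)$. Since $r(a)\to1$ as $a\to\infty$, we conclude that $k=\kappa_\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:U}]
Define $R_i$ as in Section~\ref{sec:model}, with $T_j(\cdot)$ replaced by $T_j(\cdot-d_j)$. An excursion of particle $i$ that starts at its own time $g$ and at depth $a$ starts at global time $g+R_i(a)$. The process $R_i$ is independent of $Z_i$. So \eqref{comp} holds with the measure defined by
\begin{equation}\label{UNdef}
\int h\,dU_N=\sum_i\int\EE\,h\bigl(g+R_i(d_i+b),\,d_i+b\bigr)\,U(dg,db).
\end{equation}
Put $Y_j=d_j+D_j^q$. By \eqref{Dq}, the left-hand side of \eqref{UN} equals
\[
\sum_i\PP(Y_i\in da)\prod_{j<i}\PP(Y_j>a)\prod_{j>i}\PP(Y_j\ge a).
\]
This is the law of $\min_iY_i$, decomposed according to the first index that attains the minimum.

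By \eqref{UNdef}, the integral in \eqref{UNbound} is at most $N\int e^{-\gamma a/2}m(da)\le CN$. By \eqref{UN} with $q=1/t$, it is also at most $e/\chi(1/t)\le Ct$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:M}]
Let $\cN$ count the excursions, of all particles, during which the particle reaches $x$ by global time $B$. By Lemma~\ref{lem:U}, $\EE\cN=\cM$. By Theorems~\ref{thm:rw} and~\ref{thm:levy}, $\PP(\cN\ge1)=V_N(x,B)$. This gives the lower bound.

Let $E_i$ be the event that $\cN\ge1$ and that the first excursion counted belongs to particle $i$. Put $A=D_i(\tau_i(x))$. When that excursion ends, the clocks read $T_j(A)$ for $j\le i$ and $T_j(A-)$ for $j>i$. The event $E_i$ is determined by the paths up to these times. The time $T_i(A)$ is a stopping time of $Z_i$. Given $Z_i$, the other times are stopping times of the respective $Z_j$.

By the strong Markov property, the leader rule therefore starts afresh from some non-positive positions. Let $U'_N$ be the measure of Lemma~\ref{lem:U} for these positions. On $E_i$, the conditional mean of $\cN-1$ is at most
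\[
\int_{s\le B}f(x+a,\infty)\,U_N'(ds,da)\le Ce^{-\gamma x}(N\wedge B),
\]
by Lemma~\ref{lem:f}(ii), \eqref{kolm} and \eqref{UNbound}. Summing over $i$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:G}]
It suffices to consider sequences with $t\to\infty$ and $t/N\to u\in[0,\infty]$.

Suppose that $u<\infty$. Fix $r>0$, and put $q=r/t$ and $M=\min_{i\le N}D_i^q$. By \eqref{Dq} and \eqref{smallq}, $\PP(M>a)\to e^{-rm(a)/u}$ for $a>0$, where the limit is read as $0$ if $u=0$. Thus $M$ converges in law to $m^{-1}(u\mathbf e/r)$, with $\mathbf e$ a standard exponential variable. By \eqref{UN},
\[
\frac1t\int e^{-rs/t}\,dG_N(s)=\frac{\kappa\,\EE e^{-\gamma M}}{t\chi(r/t)}\longrightarrow\kappa\int_0^\infty e^{-rw}e^{-\gamma m^{-1}(uw)}\,dw .
\]
The continuity theorem for Laplace transforms \citep[Section XIII.1]{Fel} gives
\[
\frac{G_N(t)}t\to\kappa\int_0^1e^{-\gamma m^{-1}(uw)}\,dw .
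\]
The right-hand side is positive, and it is also the limit of $N\phi(t/N)/t$.

Suppose that $u=\infty$. Then $N\phi(t/N)\sim N=G_N(\infty)$. By \eqref{UNdef} and Markov's inequality,
\[
0\le1-\frac{G_N(t)}N\le\kappa\int e^{-\gamma a}\Bigl(1\wedge\frac{g+Nm(a)}t\Bigr)\,U(dg,da).
\]
This tends to $0$ by dominated convergence.
\end{proof}

\section{Proof of Theorem \ref{thm:short}}\label{sec:short}

Write $\pi(w,t)=F(w,t)-F(w,t-1)$ for $t\in I$. The next lemma is a local version of the estimates of \citet{Hog} and \citet{PP}. We include a proof because we need uniformity as $\theta\downarrow\gamma$.

\begin{lemma}\label{lem:loc}
Let $\theta$ range over a compact subset of $\Lambda_+\cap[\gamma,\infty)$.
\begin{enumerate}
\item[(i)] For all $w>0$ and $t\in I$, $\pi(w,t)\le C(1+t)^{-1/2}e^{t\psi(\theta)-\theta w}$.
\item[(ii)] Let $Z(1)$ be non-lattice. If $t\to\infty$, $\theta\to\lambda$ and $w=t\psi'(\theta)+o(\sqrt t)$, then $\pi(w,t)\sim c_\lambda t^{-1/2}e^{t\psi(\theta)-\theta w}$, where $c_\lambda>0$ depends only on $\lambda$ and the law of $Z$.
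\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Passing to a subsequence, we may assume that $\theta\to\lambda\ge\gamma$. Put $q=\psi(\theta)$. We have $B\asymp x$ and $q\asymp x/B-v$, so $q\sqrt B\to\infty$. Let
\[
p=\frac{e^{qB-\theta x}}{\sqrt B\,(1-e^{-q})}.
\]
For $-1\le u\le B$ we have $\sqrt{B/(1+B-u)}\le Ce^{qu/2}$. This is clear for $u\le B/2$, and for larger $u$ it follows from $qB\ge\sqrt B$. Since $F(w,t)=\sum_{k\ge0}\pi(w,t-k)$, Lemma~\ref{lem:loc}(i) gives
\begin{equation}\label{dom}
F(x+y,B-s)\le Cp\,e^{-\gamma y-qs/2}\qquad(y,s\ge-1).
\end{equation}

Now let $y$ and $qs$ be bounded, and fix $H$. Because $1/q=o(\sqrt B)$, Lemma~\ref{lem:loc}(ii) applies uniformly to the terms with $k\le H/q$. By \eqref{dom}, the other terms sum to at most $Cpe^{-H/2}$. Letting $H\to\infty$ gives
\begin{equation}\label{ratio}
F(x+y,B-s)\sim c_\lambda\,p\,e^{-\theta y-qs}.
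\end{equation}
Lemma~\ref{lem:f}(iii) thus applies to every sequence $(x+a,B-s)$ with $a$ and $qs$ bounded. Also $\kappa_\theta\to\kappa_\lambda$ by dominated convergence. When $a$ or $qs$ is large we use Lemma~\ref{lem:f}(ii) and \eqref{dom}. Altogether there is $\varepsilon_x\to0$ such that
\[
\Bigl|\frac{f(x+a,B-s)}{F(x,B)}-\kappa_\theta e^{-\theta a-qs}\Bigr|\le\varepsilon_x\,e^{-\gamma a/2-qs/4}\qquad(a\ge0,\ s\in I).
\]

Integrate this against $U_N$. By \eqref{Dq} and \eqref{UN}, the integral of $\kappa_\theta e^{-\theta a-qs}$ is exactly $g_N(\theta)$. By \eqref{UNbound}, the integral of the right-hand side is at most $C\varepsilon_x(N\wedge q^{-1})$. On the other hand, \eqref{Dq} gives $\EE e^{-\theta D^q}\le q/\kappa$ and $\PP(D^q\le1)\ge cq$. Hence
\[
g_N(\theta)\ge\frac cq\,\PP\bigl(\min_{i\le N}D^q_i\le1\bigr)\ge c\,(N\wedge q^{-1}).
\]
Therefore $\cM\sim g_N(\theta)F(x,B)$, uniformly in $N$. Since $Be^{-\gamma x}\to0$, Lemma~\ref{lem:M} completes the proof.
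\end{proof}

\subsection{Proof of the auxiliary lemma}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Let $\bar Z(t)=\sup_{s\le t}Z(s)$. By Doob's inequality, $\bar Z(t)$ has exponential moments of every order in $\Lambda_+$. By the Berry--Esseen theorem, under $\PP^\theta$ the variable $Z(k)$ lies in any given unit interval with probability at most $C(1+k)^{-1/2}$. Changing measure, we get for integer $k\ge0$, real $w$ and any $Y$ independent of $Z(k)$,
\begin{equation}\label{BE}
\PP(Z(k)+Y\ge w)\le C(1+k)^{-1/2}e^{k\psi(\theta)-\theta w}\,\EE e^{\theta Y}.
\end{equation}
Part (i) follows by taking $k=\lfloor(t-1)^+\rfloor$ and $Y$ distributed as $\bar Z(2)$.

For (ii) we use the Bahadur--Rao theorem in the uniform form of \citet{Pet}. For non-lattice steps it gives, when $k\to\infty$, $\theta\to\lambda$ and $w=k\psi'(\theta)+o(\sqrt k)$,
\begin{equation}\label{BR}
\PP(Z(k)\ge w)\sim c'_\lambda\,k^{-1/2}e^{k\psi(\theta)-\theta w},\qquad c'_\lambda=\bigl(2\pi\lambda^2\psi''(\lambda)\bigr)^{-1/2}.
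\end{equation}
Write $Q=t^{-1/2}e^{t\psi(\theta)-\theta w}$. Fix an integer $H\ge3$, and put $k=\lfloor t\rfloor-H$ and $L=t-k$. Let
\[
\pi_H=\PP\Bigl(\sup_{[k,t-1]}Z<w\le\sup_{[k,t]}Z\Bigr).
\]
Condition on the increments after time $k$ and apply \eqref{BR}, with \eqref{BE} providing domination. This gives $\pi_H/Q=c'_\lambda\,\alpha(L)+o(1)$, where
\[
\alpha(L)=e^{-L\psi(\lambda)}\,\EE\bigl[e^{\lambda\bar Z(L)}-e^{\lambda\bar Z(L-1)}\bigr]
=\EE^\lambda\Bigl[\bigl(e^{\lambda D(1)}-e^{-\lambda\inf_{[1,L]}Z}\bigr)^+\Bigr].
\]
The second equality follows by time reversal under $\PP^\lambda$. So $\alpha$ is non-increasing. Its limit $\alpha(\infty)$ is positive, because $\PP^\lambda(\inf_{[1,\infty)}Z>0)>0$.

It remains to bound
\[
0\le\pi_H-\pi(w,t)\le\sum_{j=0}^{k-1}\PP\Bigl(\sup_{[j,j+1]}Z\ge w,\ \sup_{[t-1,t]}Z\ge w\Bigr).
\]
Put $Y'=\sup_{[j,j+1]}Z-Z(j)$ and $Y''=\sup_{[t-1,t]}Z-Z(j+1)$. The variables $Z(j)$, $Y'$ and $Y''$ are independent. The $j$th event implies $Z(j)+Y\ge w$, where $Y=Y'+\min(0,Y'')$. Moreover
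\[
\EE e^{\theta Y}\le C\,\EE e^{\gamma Y''/2}\le Ce^{(t-j)\psi(\gamma/2)} .
\]
Apply \eqref{BE}, and use $\psi(\theta)\ge0$ and $t\le(1+j)(1+t-j)$. We obtain
\[
\pi_H-\pi(w,t)\le CQ\sum_{j<k}(1+t-j)^{1/2}e^{(t-j)\psi(\gamma/2)}\le CQe^{-cH}.
\]
Letting $H\to\infty$ proves (ii), with $c_\lambda=c'_\lambda\,\alpha(\infty)$.
\end{proof}

\section{Conclusion}

For random walks and L\'evy processes, the critical number of particles in \eqref{source} comes from dividing the budget in advance. If simulations can be paused and resumed, advancing the highest one is optimal and additional particles never hurt. The remaining transition is in the total budget, at $x/\psi'(\lambda^*)$, with a window of width $\sqrt x$.

We have not computed the short-budget constant for lattice walks, where periodic effects can appear; Theorems~\ref{thm:rw} and~\ref{thm:long} do cover those walks. Example~\ref{ex:counter} shows that exact optimality fails for general monotone Markov chains. It would be useful to know for which of them the leader rule is still asymptotically optimal.

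\end{document}
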